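# Y-Structures under Repeated Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y-Structures identify causal relations under selection bias when independences are known exactly. We ask whether this guarantee survives when selection acts for $t$ generations and independences are tested on $n$ samples. For linear-Gaussian models with stabilizing selection, latent variables and cycles, we give a graphical formula for the rate in $t$ at which every partial correlation decays. Selection alone can imitate any causal graph, without fine-tuning. With $k\ge4$ repeated selection variables and $n=t^\gamma$, the Y-Structure test is sound for $\gamma>2k-2$ and unsound below this threshold. We also settle every smaller $k$. A modified test is sound for all $k$ and needs only about $t^2$ samples, which is optimal up to logarithms among methods that ignore units. Finally, we determine how many selection variables it takes to overturn any causal conclusion drawn from a connected, nondegenerate limiting independence model.

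## 1 Introduction

Selection bias creates dependences between causally unrelated variables. Some patterns of independence nevertheless certify causation. Versteeg, Zhang and Mooij (2022) proved that, under faithfulness, the *Extended Y-Structure*

$$V\perp W,\qquad V\not\perp W\mid X,\qquad V\not\perp Y,\qquad V\perp Y\mid X$$

in selected data implies that $X$ is an ancestor of $Y$ and of no selection variable. The *Y-Structure* additionally requires $W\not\perp Y$ and $W\perp Y\mid X$.

Their motivation was gene expression in cell cultures, where selection for fitness acts in every generation. This repetition matters.

**Example 1 (Gene Expression).** Let $V,W,X,Y$ be independent standard Gaussian expression levels, inherited unchanged. No gene regulates another. In each generation a lineage survives with probability

$$\exp\left(-\tfrac12\left[V^2+W^2+(X-V-W)^2+(Y-X)^2\right]\right).$$

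After $t$ generations, the correlations among survivors satisfy

$$|\rho_{VW}|<\frac2t,\qquad \rho_{VW|X}=-\frac{t}{2t+1},\qquad \rho_{VY},\rho_{WY}\to\frac12,\qquad \rho_{VY|X}=\rho_{WY|X}=0 .$$

For large $t$ and $1\ll n\ll t^2$, the data therefore show a Y-Structure. An experiment appears to confirm it: clamping $X$ at $x$ and regrowing the culture moves the mean of $Y$ to $tx/(t+1)$.

The exact distribution has $\rho_{VW}\ne0$, so the soundness theorem is not contradicted. Yet the false pattern is no coincidence. As we show, it appears for almost all values of the coefficients.

**Contributions.** We determine when repeated selection misleads constraint-based discovery.

- We compute the order in $t$ of every partial correlation from a maximum matching. (Sec. 3.1)
- We show that one of the two basic inference rules survives, while the other loses a factor $t$. (Sec. 3.2)
- We find the sample-size exponents for which each Y-Structure test is sound, for every number of selection variables. (Sec. 3.3)
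- We repair both tests at nearly optimal cost. (Sec. 3.4)
- We treat patterns on any number of variables. (Sec. 3.5)

**Related work.** Y-Structures are due to Mani et al. (2006), and the extended pattern to Mooij and Cremers (2015). Dai et al. (2025) characterize exact rank constraints under linear selection, including the stabilizing selection used here (Lande and Arnold, 1983). The closest work is Dai et al. (2026). They model selection over generations with mutation, and show that the exact independences are the same in every generation. We study perfect inheritance, and the rates at which the remaining dependences disappear.

Causal discovery is known not to be uniformly consistent (Robins et al., 2003), and nearly unfaithful parameters can occupy a large volume (Uhler et al., 2013). Andersen (2013) argued that evolved systems should be expected to violate faithfulness. In our setting, the violations occur in the limit for almost every parameter value.

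Our main construction borrows the idea of orienting equations by a matching. It comes from causal ordering (Simon, 1953; Nayak, 1995; Blom et al., 2021) and the decomposition of Dulmage and Mendelsohn (1958). We combine it with the trek rule (Sullivant et al., 2010). Reading degrees of determinants from matchings is also classical (Murota, 2000).

## 2 Background

### 2.1 Causal Graphs

A *graph* $G$ is a finite directed graph on $N\cup S$ without self-loops. Cycles are allowed. The nodes of $N$ are observed or latent, and the *selection nodes* $S$ have no children. Each node is its own ancestor, and $\mathrm{an}(\cdot)$ refers to $G$ unless another graph is indicated. For $C\subseteq N$, the graph $G_C$ is obtained by deleting all edges out of $C$ and declaring the nodes of $C$ to be selection nodes.

A *trek* from $a$ to $b$ is a pair of directed walks, possibly of length zero, from a common *top* in $N$ to $a$ and to $b$. These walks are its left and right *legs*. A *chain* from $V$ to $W$ is a sequence of treks from $V$ to $s_1$, from $s_1$ to $s_2$, and so on, ending with one from $s_\ell$ to $W$. Here $\ell\ge0$, and the *joints* $s_i$ are selection nodes.

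Cutting an open walk at its colliders shows that $V,W\notin C$ are d-connected given $C\cup S$ exactly when $G_C$ contains a chain between them.

### 2.2 Repeated Selection

Each node $e$ has a *row* $a_e\in\mathbb R^N$ with support $(\mathrm{pa}(e)\cup\{e\})\cap N$, and an offset $b_e$. For $v\in N$ the structural equation is $a_v^\top x=b_v+\varepsilon_v$, with independent standard Gaussian noises. Given $x$, a unit passes each round of $s\in S$ independently, with probability $\exp(-(a_s^\top x-b_s)^2/2)$.

We partition $S$ into *one-off* nodes $S_0$, applied once, and *repeated* nodes $S_1$, applied $t$ times. Put $k=|S_1|$, and let $A$ be the matrix with rows $a_s$, $s\in S_1$. The survivors are Gaussian with covariance $\Sigma=K_t^{-1}$, where

$$K_t=K_0+tA^\top A,\qquad K_0=\sum_{e\in N\cup S_0}a_ea_e^\top .\tag{1}$$

A model with $k=0$ is called *ordinary*.

We assume that the nonzero entries of the rows are algebraically independent over $\mathbb Q$. This holds for almost all parameters, and it makes $K_0$ positive definite. The parameters stay fixed as $t\to\infty$.

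Conditioning on $C$ deletes the coordinates $C$ from every row. The result is a model of the same kind on $G_C$, with the nodes of $C$ one-off.

### 2.3 Independence Tests

A rational function of $t$ has *order* $d$ if it is asymptotic to $ct^{-d}$ with $c\neq0$. The zero function has order $\infty$. Let $\delta_C(V,W)$ be the order of $\Sigma_{VW|C}$, and let

$$o(V,W\mid C)=2\delta_C(V,W)-\delta_C(V,V)-\delta_C(W,W)\tag{2}$$

be the order of $\rho^2_{VW|C}$. We omit $C$ when it is empty. We will use the identity

$$\rho_{VW|X}=\frac{\rho_{VW}-\rho_{VX}\rho_{XW}}{\sqrt{(1-\rho_{VX}^2)(1-\rho_{XW}^2)}} .\tag{3}$$

The *standard test* declares dependence when the sample partial correlation satisfies $|\hat\rho|>\theta_n=(\log n)/\sqrt n$. A Gaussian sample partial correlation is distributed as a sample correlation from $n-|C|$ observations (Fisher, 1924). Hence $\hat\rho-\rho=O_P(n^{-1/2})$, uniformly over Gaussian distributions.

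Let $n=\lceil t^\gamma\rceil$, where $\gamma>0$ is not an integer. With probability tending to one, the test then declares independence exactly when $o(V,W\mid C)>\gamma$. So an Extended Y-Structure is *reported* when

$$o(V,W\mid X)<\gamma<o(V,W),\qquad o(V,Y)<\gamma<o(V,Y\mid X).\tag{4}$$

A Y-Structure is reported when also $o(W,Y)<\gamma<o(W,Y\mid X)$. A report is *correct* if $X\in\mathrm{an}(Y)\setminus\mathrm{an}(S)$.

## 3 Constraint-Based Causal Discovery

### 3.1 The Exchange Graph

In Example 1 the fitness terms take over the role of the structural equations. The following construction describes this in general.

Choose a maximum matching between $S_1$ and $N$ along edges of $G$, and write $\mu(v)$ for the partner of a matched node $v\in N$. The *exchange graph* $H$ is obtained by swapping the rows of each matched pair:

$$\mathrm{pa}_H(v)=\mathrm{pa}(\mu(v))\setminus\{v\},\qquad \mathrm{pa}_H(\mu(v))=\mathrm{pa}(v)\cup\{v\}.$$

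All other parent sets are unchanged. The unmatched nodes of $S_1$ are called *surplus*, and $S'$ denotes the remaining selection nodes. A node of $N$ is *pinned* if all its $H$-ancestors are matched, and *free* otherwise. At most $k$ nodes are pinned.

**Lemma 1.** (a) Every $H$-ancestor in $N$ of a surplus node is matched.

(b) For $Z\subseteq N$, the sets $\mathrm{an}(Z\cup S)$, $\mathrm{an}_H(Z\cup S')$ and $\mathrm{an}_H(Z\cup S)$ have the same intersection with $N$.

*Proof.* (a) Otherwise take a shortest $H$-path $u\to v_1\to\dots\to v_m\to s$ from an unmatched node of $N$ to a surplus node. Then $u,\mu(v_1),v_1,\dots,\mu(v_m),v_m,s$ is an augmenting path, contradicting maximality.

(b) The set $\mathrm{an}(Z\cup S)$ is closed under taking $H$-parents, so it contains the other two.

Conversely, $\mathrm{an}_H(Z\cup S')$ contains every matched $v\in N$, the $G$-parents of $v$ and $\mu(v)$, and the parents of $S_0$. By (a) it also contains the parents of surplus nodes. Unmatched nodes have the same parents in both graphs. Hence this set contains $\mathrm{an}(Z\cup S)\cap N$. ∎

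A trek in a chain of $H$ is *charged* if its top is matched and it does not start at a surplus joint. The *cost* of a chain is its number of charged treks. By Lemma 1(a), this equals the number of matched tops minus the number of surplus joints, counted with multiplicity.

**Theorem 2 (Decay rates).** For all $V,W\in N$, $\delta(V,W)$ is the least cost of a chain from $V$ to $W$ in $H$, and is infinite if there is no chain.

The proof is in Appendix A. Applied to $G_C$, the theorem gives $\delta_C$, and hence the order of every partial correlation. For $k=0$ it reduces to d-separation.

**Lemma 3.** (a) $\delta(V,V)$ is $1$ if $V$ is pinned and $0$ if $V$ is free. If exactly one of $V,W$ is pinned, then $o(V,W)\geq1$.

(b) If $\delta(V,W)$ is finite, it is at most $k$. If it equals $k$, there are no surplus nodes and every repeated selection node has exactly one parent in $G$.

*Proof.* (a) The trivial trek at $V$ costs at most one. If $V$ is pinned, the first trek of every chain from $V$ is charged. If $V$ is free, an unmatched $H$-ancestor is the top of an uncharged trek from $V$ to $V$. In the mixed case, (2) is nonnegative and is odd or infinite.

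(b) Take a cheapest chain. If two charged treks had the same top, joining the left leg of the first to the right leg of the second would lower the cost. So the charged treks have distinct tops, and the cost is at most $k$.

If the cost is $k$, then all of $S_1$ is matched, and each matched $v\in N$ is the top of a charged trek. Suppose $u\to v$ in $H$, and prefix this edge to both legs of that trek. If $u$ is unmatched, the cost drops. If $u$ is matched, the cost is unchanged and two charged treks share a top. Both are impossible. Thus $\mathrm{pa}(\mu(v))=\{v\}$. ∎

In particular, the pinned variables are those whose variance tends to zero. They do not depend on the chosen matching.

### 3.2 Logical Causal Inference Rules

**Lemma 4.** Let $V,W,X$ be distinct, with $X\in\mathrm{an}(\{V,W\}\cup S)$. Then $\delta(V,W)\le\delta(V,X)+\delta(X,W)$. If moreover $X$ is free or $|\mathrm{an}_H(X)|\le2$, then

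$$o(V,W)\le o(V,X)+o(X,W).\tag{5}$$

*Proof.* We may assume that there are cheapest chains $\alpha$ from $V$ to $X$ and $\beta$ from $X$ to $W$. By Lemma 1(b), $X$ has a directed $H$-path to $W$, to $V$, or to some $s\in S'$. In the first case, prolong the last leg of $\alpha$ to $W$. In the second, prolong the first leg of $\beta$ to $V$. In the third, prolong both to $s$ and concatenate. This proves the first inequality.

By (2), inequality (5) is equivalent to

$$\delta(V,W)\le\delta(V,X)+\delta(X,W)-\delta(X,X).$$

For free $X$ we are done. Let $X$ be pinned with $|\mathrm{an}_H(X)|\le2$. Then some $r\in\mathrm{an}_H(X)$ is an $H$-ancestor of both the last top of $\alpha$ and the first top of $\beta$. Merge these two treks into one with top $r$, keeping their outer legs. This replaces two matched tops by one and preserves the joints, so it saves one unit. ∎

Claassen and Heskes (2011) build causal discovery on two rules. A variable that creates an independence is an ancestor of the tested pair, the conditioning set or $S$. A variable that destroys an independence is not. Under repeated selection these rules take the following form.

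**Proposition 5.** Let $V,W,X\notin C$ be distinct, and put $T=\mathrm{an}(\{V,W\}\cup C\cup S)$.

(a) If $X\notin T$, then $|\rho_{VW|C}|=O(|\rho_{VW|C,X}|)$.

(b) If $X\in T$, then $|\rho_{VW|C,X}|=O(t\,|\rho_{VW|C}|)$.

*Proof.* Passing to $G_C$, we may assume $C=\emptyset$.

(a) Since $X$ has no child in $S$, our matching is also maximum for $G_X$, with exchange graph $H_X$. By Lemma 1(b), every chain from $V$ to $W$ in $H$ avoids $X$. Thus $\delta_X(V,W)\le\delta(V,W)$. Conditioning does not increase the variances, and the claim follows.

(b) Lemma 4 and the identity $\Sigma_{VW|X}=\Sigma_{VW}-\Sigma_{VX}\Sigma_{XW}/\Sigma_{XX}$ give

$$\delta_X(V,W)\ge\delta(V,W)-\delta(X,X).$$

If $X$ is free, conditioning raises the order of each variance by at most one, by Lemma 3(a). If $X$ is pinned, it raises neither: a free variable has vanishing correlation with $X$, and a pinned variable already has the largest possible order. In both cases (2) yields $o(V,W\mid X)\ge o(V,W)-2$. ∎

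The factor $t$ is attained in Example 1, also with generic coefficients (Appendix B).

### 3.3 Four Variables: Y-Structures

**Theorem 6.** Fix $k$ and a non-integer $\gamma>0$. With the standard test, all reports are correct in all models with $k$ repeated selection nodes exactly in the following cases.

| $k$ | Extended Y-Structure | Y-Structure |
|---|---|---|
| $0,1$ | all $\gamma$ | all $\gamma$ |
| $2$ | $\gamma>2$ | all $\gamma$ |
| $3$ | $\gamma>4$ | $\gamma<1$ or $\gamma>4$ |
| $\ge4$ | $\gamma>2k-2$ | $\gamma>2k-2$ |

In every other case there is an acyclic graph with $X\notin\mathrm{an}(Y)$ in which the pattern is reported for almost all parameters. For all $k$ and $\gamma$, a reported Y-Structure with $X$ free is correct.

*Proof.* The counterexamples are in Appendix B. Consider an incorrect report. By (4) and Proposition 5(a), $X\in\mathrm{an}(\{V,Y\}\cup S)$. Since the report is incorrect, $X\in\mathrm{an}(\{V\}\cup S)$. So Lemma 4 and Proposition 5(b) apply to $V,W,X$. The latter shows that $\delta(V,W)$ is finite.

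*Step 1: $\gamma<2k-2$.* Suppose $\delta(V,W)=k$. By Lemma 3(b), matched nodes of $N$ have no $H$-parents, so (5) holds. Moreover, a node other than $X$ is pinned exactly when it is a parent of $S_1$, both in $G$ and in $G_X$. Hence $1-\rho_{VX}^2=\Sigma_{VV|X}/\Sigma_{VV}$ has a positive limit, and likewise for $W$. Now (3) and (5) give $o(V,W\mid X)\ge o(V,W)$, contradicting (4).

Therefore $\delta(V,W)\le k-1$, and $\gamma<o(V,W)\le2k-2$.

*Step 2: the full Y-Structure.* Identity (3) gives $\rho_{VX}\rho_{XY}=\rho_{VY}+O(|\rho_{VY|X}|)$, and similarly for $W$. The reported constraints therefore imply

$$o(V,X)+o(X,Y)<\gamma,\qquad o(W,X)+o(X,Y)<\gamma.\tag{6}$$

Suppose (5) holds. Its left side exceeds $\gamma$, while each term on its right is below $\gamma$. Both terms are therefore positive, and the denominator in (3) tends to one. This again gives $o(V,W\mid X)\ge o(V,W)$, a contradiction.

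By Lemma 4, $X$ is thus pinned and has at least three $H$-ancestors. They are all matched, so $k\ge3$. If $\gamma<1$, all orders in (6) are zero. By Lemma 3(a) all four variables are then pinned, so $k\ge4$. ∎

With exact independences, the additional constraints of the Y-Structure are unnecessary for soundness. The rows $k=2,3$ show that they do give protection under repeated selection. For $k=3$, a larger sample can even turn a sound test into an unsound one.

### 3.4 Restoring Soundness

Versteeg et al. use separate thresholds for independence and dependence in their real-data experiments. Proposition 5 tells us how far apart to place them. The *margin test* accepts independence if $|\hat\rho|\le\theta_n$, accepts dependence if $|\hat\rho|\ge t\,\theta_n\log n$, and otherwise abstains.

**Proposition 7.** Fix a model and let $n,t\to\infty$ in any manner. With the margin test, the probability of an incorrect (Extended) Y-Structure report tends to zero. If $n/\log^4n\gg t^2$, every such pattern with exact independences and non-vanishing dependences is reported with probability tending to one.

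*Proof.* With probability tending to one, all estimates are within $\theta_n$ of their true values. This gives the second claim.

An incorrect report has $X\notin\mathrm{an}(\{V,Y\}\cup S)$ or $X\in\mathrm{an}(\{V,W\}\cup S)$. By Proposition 5, some correlation accepted as nonzero is then, in absolute value, at most $ct$ times one accepted as zero, for a constant $c$. The latter is at most $2\theta_n$. The estimate of the former is thus at most $(2ct+1)\theta_n$, which is eventually below the threshold. ∎

The exponent $2$ cannot be improved without knowledge of the units of measurement.

**Proposition 8 (Imitation).** Let $G^\circ$ be an ordinary model with $\kappa$ nodes in total. There is a model on the same set $N$, with no edges within $N$ and with $\kappa$ repeated selection nodes, that has the following property. After centring and multiplication by $\sqrt t$, the law of $n$ samples from it is within total variation distance $O(\sqrt n/t)$ of the law of $n$ centred samples from $G^\circ$.

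*Proof.* Let $K^\circ$ be the precision matrix of $G^\circ$. Take independent variables with generic variances, and use the rows of $G^\circ$ as the rows of $A$. By (1), the rescaled precision is $K^\circ+K_0/t$. Let $\lambda_i>0$ be the eigenvalues of $(K^\circ)^{-1}K_0$. The Kullback–Leibler divergence per sample is

$$\tfrac12\sum_i\left(\lambda_i/t-\log(1+\lambda_i/t)\right)=O(t^{-2}).$$

Additivity and Pinsker's inequality finish the proof. ∎

Now consider any method that is invariant under shifting and rescaling the variables. It may be told $t$. Suppose that $n=o(t^2)$ and that the method finds a causal relation of $G^\circ$ with probability tending to one. Then it also reports that relation, with probability tending to one, in a model in which no variable of $N$ causes another.

### 3.5 Any Number of Variables

Call a set $O\subseteq N$ of observed variables *regular* if its limiting correlation matrix is positive definite and the graph of its nonzero entries is connected. Its *limiting independence model* consists of the statements $V\perp W\mid C$ within $O$ for which $\rho_{VW|C}\to0$. The standard test finds this model when $\gamma<1$. An ordinary graph *represents* an independence model on $O$ if its d-separations within $O$, given its selection nodes, are exactly that model.

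**Theorem 9.** Let $O$ be regular, with limiting independence model $I$. One of the following holds.

(a) All of $O$ is free, and $I$ is represented by an ordinary graph $G^*$, with selection nodes $S^*$, such that
$$\mathrm{an}_{G^*}(Z\cup S^*)\cap O=\mathrm{an}(Z\cup S)\cap O\quad\text{for all }Z\subseteq O.$$
If $G$ is acyclic, so is $G^*$.

(b) All of $O$ is pinned, and $I$ is represented by an ordinary graph with at most $k$ nodes, constructed from the parent sets of $S_1$ alone.

The proof is in Appendix C. In case (a), every ordinarily valid conclusion about membership in $\mathrm{an}(Z\cup S)$ remains true. For acyclic $G$, this includes every tail and arrowhead found by FCI (Spirtes et al., 1995). In case (b), the limiting independences do not depend on the causal edges within $N$ at all.

**Corollary 10.** Let $I$ be a representable independence model on $O$ whose marginal dependence graph is connected. Suppose that $X$ is an ancestor of $Y$, and of no selection node, in every ordinary graph representing $I$. Let $\kappa(I)$ be the least total number of nodes of a graph representing $I$.

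Then $X\in\mathrm{an}(Y)$ holds in every model with $k$ repeated selection nodes in which $O$ is regular with limit $I$ if and only if $k<\kappa(I)$. The same is true if the hypothesis and the conclusion are both restricted to acyclic graphs, with $\kappa(I)$ unchanged.

*Proof.* If $k<\kappa(I)$, case (b) is impossible, and case (a) transfers the relation from $G^*$ to $G$. If $k\ge\kappa(I)$, apply Proposition 8 to a smallest representing graph. To reach $k$, add isolated latent variables with their own repeated selection nodes. The limiting correlations on $O$ are those of the representing model, so $O$ is regular with limit $I$. The resulting graph is acyclic and has $X\notin\mathrm{an}(Y)$. ∎

## 4 Conclusion and Discussion

Under repeated selection, fitness terms replace the structural equations of the variables to which they are matched. A reported Y-Structure may then describe fitness rather than regulation. We have found the polynomial sample sizes at which this can happen, and two safeguards. One is to separate the test thresholds by a factor slightly larger than the number of generations. The other, for the full Y-Structure, is to verify that the variance of $X$ does not vanish under selection.

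The results concern fixed generic linear-Gaussian models with perfect inheritance. Mutation replenishes variance and should limit the effect, so we do not claim that any published microarray prediction is false. We have also not addressed the unconfoundedness conclusion of the Y-Structure. A natural next step is to compute the corresponding rates in the model of Dai et al. (2026) as mutation becomes weak.

## Appendix A: Proof of Theorem 2

Swap the rows of each matched pair. Write the rows now indexed by $N$ as $\Delta(I-B)$, where $\Delta$ is diagonal and $B_{vu}\ne0$ exactly when $u\to v$ in $H$. Let $R$ be the matrix of rows now indexed by $S$. The nonzero entries of $\Delta$, $B$ and $R$ are algebraically independent, so we may treat them as indeterminates.

Let $\Omega$ be diagonal, with entry $\Delta_{vv}^{-2}/t$ for matched $v$ and $\Delta_{vv}^{-2}$ otherwise. Let $D$ be diagonal, with entry $t$ at surplus nodes and $1$ at the other selection nodes. Then (1) becomes

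$$K_t=\Gamma^{-1}+R^\top DR,\qquad \Gamma=(I-B)^{-1}\Omega(I-B)^{-\top}.$$

Introduce a further indeterminate $z$ and expand

$$\sigma(z)=\left[(\Gamma^{-1}+zR^\top DR)^{-1}\right]_{VW}=\sum_{\ell\ge0}(-z)^\ell P_\ell,\qquad P_\ell=\left[\Gamma(R^\top DR\,\Gamma)^\ell\right]_{VW}.$$

Expanding $(I-B)^{-1}$ as a formal power series writes $P_\ell$ as a sum over the chains from $V$ to $W$ with $\ell$ joints. A chain of cost $c$ contributes $t^{-c}$ times a monomial with coefficient $+1$. Nothing cancels. The least order among the $P_\ell$ is therefore the least cost $c^*$ of a chain. If there is no chain, then $\sigma=0$ and we are done.

It remains to set $z=1$. Put $Q=DR\Gamma R^\top$. Its entries have nonnegative order, because every trek at a surplus node has a matched top. So $q(z)=\det(I+zQ)$ has constant term $1$ and coefficients of nonnegative order. The same holds for the power series $1/q(z)$.

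By the Woodbury identity,

$$\sigma(z)=\left[\Gamma-z\Gamma R^\top(I+zQ)^{-1}DR\Gamma\right]_{VW},$$

so $f=q\sigma$ is a polynomial in $z$. Neither multiplication by $q$ nor multiplication by $1/q$ can lower the least order of a coefficient. The least order among the coefficients of $f$ is therefore $c^*$.

In both $f$ and $q$, the coefficient of $z^\ell$ is homogeneous of degree $2\ell$ in the entries of $R$. Different coefficients thus cannot cancel at $z=1$. So $f(1)$ has order $c^*$, $q(1)$ has order $0$, and $\Sigma_{VW}=f(1)/q(1)$ has order $c^*$. ∎

## Appendix B: Graphs with False Y-Structures

It suffices to use the smallest $k$ claimed for each $\gamma$, since we can add isolated variables with their own repeated selection nodes. We specify selection nodes by their parent sets.

Lower bounds on costs use the following observation. Suppose that a node of $N$ has no $H$-parents and lies on every path of $H$ between $V$ and $W$, possibly as an endpoint. Then it is a top in every chain between them. If it is matched and there are no surplus nodes, that trek is charged.

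**Extended Y-Structure.** Let $h=\lfloor\gamma/2\rfloor$. Take the edges $Y\to X$ and $U_0\to\dots\to U_h\to W'$, a further node $V$, and the $h+2$ repeated selection nodes

$$\{U_0\},\dots,\{U_h\},\quad\{V,U_0,X\}.$$

Match each singleton to its parent and the last node to $X$. Then $H$ has the edges $V\to X\leftarrow U_0$ and $U_h\to W'$, and the selection nodes $\{X,Y\}$, $\{U_0\}$ and $\{U_{i-1},U_i\}$ for $1\le i\le h$. The pinned nodes are the $U_i$.

Let $W$ be $U_h$ or $W'$, and put $a=1$ or $a=0$ respectively. The chain with tops $V,U_0,\dots,U_h$ is cheapest by the observation, so $\delta(V,W)=h+1$.

In $G_X$, match the last selection node to $V$, which becomes pinned. The chain with tops $U_0,\dots,U_h$ gives $\delta_X(V,W)\le h+1$. Hence

$$o(V,W)=2h+2-a,\qquad o(V,W\mid X)\le2h+1-a.$$

The chain with tops $V,Y$ gives $o(V,Y)=0$. In $G_X$ the nodes $V$ and $Y$ are disconnected, so $o(V,Y\mid X)=\infty$. Thus (4) holds with $a=1$ if $\gamma<2h+1$, and with $a=0$ otherwise. Finally, $h+2\le k$ whenever $\gamma<2k-2$.

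**Y-Structure, $\gamma<1$.** Take the graph of Example 1, with repeated selection nodes $\{V\}$, $\{W\}$, $\{V,W,X\}$ and $\{X,Y\}$. Then $H$ consists of $V\to X\leftarrow W$ and $X\to Y$, with one selection node below each variable. All four variables are pinned.

We have $\delta(V,W)=2$ and $\delta(V,Y)=\delta(W,Y)=1$. In $G_X$, leave $\{V,W\}$ as a surplus node; this gives $\delta_X(V,W)=1$. Hence $o(V,W)=2$, while $o(V,W\mid X)=o(V,Y)=o(W,Y)=0$. Given $X$, the variable $Y$ is independent of $V$ and $W$.

**Y-Structure, $\gamma>1$.** Let $h=\max(1,\lfloor\gamma/2\rfloor)$. Take the edges $Y\to X$, $U_0\to V'$ and $U_1\to\dots\to U_h\to W'$, and the $h+2$ repeated selection nodes

$$\{U_0\},\dots,\{U_h\},\quad\{U_0,U_1,X\}.$$

Then $H$ has the edges $U_0\to X\leftarrow U_1$, $U_0\to V'$ and $U_h\to W'$. Its selection nodes are $\{X,Y\}$, $\{U_0\}$, $\{U_1\}$ and $\{U_{i-1},U_i\}$ for $2\le i\le h$. The nodes $V',W',Y$ are free and the others are pinned.

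Let $(V,W)$ be $(V',W')$ or $(U_0,U_h)$. The chain with tops $U_0,\dots,U_h$ is cheapest, so $\delta(V,W)=h+1$. Chains through the joint $\{X,Y\}$ give $\delta(V,Y)\le1$ and $\delta(W,Y)\le h$.

In $G_X$, leave $\{U_0,U_1\}$ as a surplus node. Using it as the first joint gives $\delta_X(V,W)\le h$. Again $Y$ is independent of $V$ and $W$ given $X$.

- If $\gamma>2$, take $(V',W')$. Then $o(V,W)=2h+2>\gamma$, while $o(V,W\mid X)$, $o(V,Y)$ and $o(W,Y)$ are at most $2h<\gamma$.
- If $1<\gamma<2$, take $(U_0,U_1)$. Then $o(V,W)=2$ and $o(V,W\mid X)=0$, while $o(V,Y)$ and $o(W,Y)$ are at most $1$.

In both cases a Y-Structure is reported although the true edge is $Y\to X$. Since $h+2\le k$ whenever $k\ge3$ and $\gamma<2k-2$, this completes the proof of Theorem 6. ∎

## Appendix C: Proof of Theorem 9

By Lemma 3(a) and connectedness, $O$ is entirely free or entirely pinned.

**(a) Free variables.** We first choose a suitable matching. For $T\subseteq N$, the determinant of $K_t[T,T]$ has degree $\operatorname{rank}A[\cdot,T]$ in $t$, because $K_0$ is positive definite. By genericity, this rank is the size of a maximum matching between $S_1$ and $T$. Since $O$ is free and regular,

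$$\det\Sigma[O,O]=\frac{\det K_t[N\setminus O,N\setminus O]}{\det K_t}$$

has a positive limit. So some maximum matching avoids $O$, and we use it to define $H$. For every $C\subseteq O$ it is also maximum for $G_C$, with exchange graph $H_C$, and the nodes of $O\setminus C$ remain free.

By Theorem 2, $\rho_{VW|C}\not\to0$ exactly when $H_C$ has a chain of cost zero from $V$ to $W$. By Lemma 1(a), the first trek of a chain that has a matched top is always charged. Cost zero therefore means that no top is matched, and in that case no joint is surplus.

Define $H'$ on $S'$ and the unmatched nodes of $N$. Put $u\to v$ whenever $u\ne v$ and $H$ has a directed path from $u$ to $v$ whose interior nodes are all matched. Contracting or expanding such paths converts chains without matched tops in $H_C$ into chains in $H'_C$, and conversely. Hence $H'$ represents $I$. By Lemma 1(b), it has the required ancestor sets.

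The graph $H'$ may have cycles even if $G$ has none. For each non-selection node $u\in\mathrm{an}_{H'}(S')$, delete the edges into $u$ and add a selection node with parents $\mathrm{pa}_{H'}(u)\cup\{u\}$. Call the result $G^*$. On the non-selection nodes, this preserves the ancestors of any set taken together with all selection nodes. It also preserves the moral graph of these ancestors.

Two nodes are d-separated by a set exactly when that set separates them in the moral graph of the ancestors of the two nodes and the set. This criterion also holds with cycles (Spirtes, 1995). Thus $G^*$ represents $I$.

A directed cycle of $G^*$ would lie outside $\mathrm{an}(S)$. A node outside $\mathrm{an}(S)$ has no matched $H$-child in $N$, so its outgoing edges in $G^*$ are edges of $G$. The cycle would therefore be a cycle of $G$.

**(b) Pinned variables.** Let $F$ be the set of pinned nodes, and let $J$ be the subgraph of $H$ induced by $F$ and the surplus nodes. It has at most $k$ nodes and is constructed from the parent sets of $S_1$.

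Split the rows of $A$ into two blocks. The block $A_1$ belongs to the surplus nodes and the partners of $F$. By Lemma 1(a) and the definition of $F$, these rows are supported in $F$. The block $A_2$ belongs to the partners of the set $P$ of free matched nodes. The square matrix $A_2[\cdot,P]$ is generic with nonzero diagonal, and hence invertible.

Every chain starting in $F$ costs at least one, so $L=\lim t\,\Sigma[\cdot,F]$ exists. From $K_t\Sigma=I$ we obtain

$$A_1^\top A_1L+A_2^\top A_2L=I[\cdot,F].$$

The rows indexed by $P$ give $A_2L=0$. The rows indexed by $F$ then give

$$L[F,F]=\left(A_1[\cdot,F]^\top A_1[\cdot,F]\right)^{-1}.$$

This is the covariance matrix of a generic ordinary model on $J$. It is positive definite, so the partial correlations within $O$ converge to those of this model. By Theorem 2 with $k=0$, the graph $J$ represents the limiting independence model. ∎
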